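\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Non-Stationary Gradient-Free Optimization at the Optimal Rate without Uniform Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that tunes a running system, such as an auto-scaling platform, wants to minimize a stationary cost but observes only transient behavior. Anselmi, Gaujal and Rebuffi solved this problem with a Kiefer--Wolfowitz scheme. Its mean squared error after $T$ transitions is $O((\log T/T)^{2/3})$, provided that the underlying Markov chain mixes at a known rate, uniformly in the parameter.

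We remove the logarithm, the knowledge of the mixing rate, and the uniformity. For a cost with smoothness $\beta>2$, our algorithm uses one trajectory without restarts and attains the minimax rate $T^{-1+1/\beta}$. It suffices that the mixing time is bounded on a fixed fraction, larger than one half, of each small neighborhood of the optimum. The threshold one half is sharp. The leading constant depends on the dynamics only through the asymptotic variance near the optimum. If the mixing time diverges there like the distance to the power $-s$, the same algorithm attains the rate $T^{-(2\beta-2)/(2\beta+s)}$, which is again optimal. These rates follow from one finite-time bound that holds for an arbitrary unknown profile of mixing times.
\end{abstract}

\section{Introduction}

\subsection{Tuning a Running System}

Many service systems have a parameter whose best value must be learned during operation. An example is the number of spare servers that a serverless platform keeps in reserve. After each change of the parameter, the system needs time to settle. This time is usually unknown, and it can vary by orders of magnitude across parameter values.

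\subsection{Addressed Problem}

Let $f(\theta)$ be the stationary cost of a finite Markov chain with unknown transition matrix $P_\theta$ and stationary law $\pi_\theta$, and let $\theta^*$ minimize $f$. Anselmi, Gaujal and Rebuffi~\cite{AGR} consider $\theta\in\R$ and assume uniform mixing:
\begin{equation}\label{eq:uniform}
\|P_\theta^t(x,\cdot)-\pi_\theta\|_1\le C_1\rho^t\qquad\text{for all }\theta,x,t,
\end{equation}
with $\rho<1$. They show that a Kiefer--Wolfowitz scheme converges almost surely. For strongly convex $f\in\mathcal C^3$, their Theorem~2 gives a mean squared error $O(n^{-2/3})$ after $n$ iterations. Iteration $n$ restarts the chain and waits for a time of order $\log n/\log(1/\rho)$. Thus $\rho$ must be known, and in terms of the number $T$ of transitions the bound is of order
\begin{equation}\label{eq:old}
\left(\frac{\log T}{T\log(1/\rho)}\right)^{2/3}.
\end{equation}
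They regard both~\eqref{eq:uniform} and the waiting time as a price of non-stationarity. We ask how much of this price every algorithm has to pay.

\subsection{Stochastic Optimization Background}

With independent noise, the problem goes back to Kiefer and Wolfowitz~\cite{KW}. The rate $T^{-1+1/\beta}$ for $\beta$-smooth costs is due to Fabian~\cite{Fabian} and to Polyak and Tsybakov~\cite{PT}, who also proved it optimal. Its dependence on the dimension is now understood~\cite{ACPT,Zhang,Loginov}. Loginov et al.~\cite{Loginov} also allow a bounded adversarial error on top of noise with a known variance bound. Time averages of a chain fit that model when uniform bounds on its mixing are known. The exponent $1-1/\beta$ is therefore not new. Our concern is how little one must assume and know about the dynamics to attain it.

For Markovian systems, Pflug~\cite{Pflug} proves almost sure convergence of an online scheme. L'Ecuyer and Yin~\cite{LY} give rates in terms of the simulation budget, for given orders of bias and variance. The gradient-free methods in~\cite{Ray,Liu} let the dynamics depend on the parameter and assume a uniform geometric rate of mixing. Prokhorov et al.~\cite{Prokhorov} give gradient-free upper and lower bounds with nearly matching dependence on the mixing time, for a uniformly ergodic chain that does not depend on the parameter. Dorfman and Levy~\cite{DL} adapt to an unknown mixing time up to logarithmic factors, using gradients and again a chain that does not depend on the parameter. We know of no earlier optimal rate for a mixing time that is an unknown, possibly unbounded, function of the parameter.

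\subsection{Novelty of our Approach: Unknown and Non-Uniform Transients}

The right finite-difference radius depends on the noise level, which is unknown here and changes with the radius. Moreover, a slow chain can stay in one state for the whole experiment. Its time averages then look perfectly stable while being wrong.

Our algorithm probes $m$ random parameters in a window, each for about $T/m^2$ steps. If half of the probes agree with one polynomial, it moves the window and halves its radius. Otherwise it halves $m$, which lengthens the probes. Three facts make this work.
\begin{itemize}
\item Up to a small transient, a time average falls on either side of the stationary cost with probability bounded below by a universal constant, whatever its variance.
\item Coarse windows are passed with many short probes, hence cheaply and reliably. Fine windows use few long probes. The costs and the weighted failure probabilities are both summable, so no logarithm enters the leading term.
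\item The moves are summable, so windows too fine to be resolved cannot undo earlier progress.
\end{itemize}
Several ingredients are borrowed. Bracketing a target by a few estimates is the HulC method of Kuchibhotla, Balakrishnan and Wasserman~\cite{HulC}. Fitting by consensus is due to Fischler and Bolles~\cite{FB}. The threshold $1/2$ appears in robust polynomial regression in the work of Kane, Karmalkar and Price~\cite{KKP}. Restricting fine estimates by coarse ones is in the spirit of Lepski's method~\cite{Lepski}. We also use the standard martingale decomposition given by the Poisson equation, and Le Cam's two-point method~\cite{Tsybakov}.

\subsection{Summary of our Contribution}

Theorem~\ref{th:as} gives almost sure convergence when each chain merely has a unique stationary law. Theorem~\ref{th:rate}, our main result, is a finite-time bound in any fixed dimension for an arbitrary unknown mixing profile. Corollary~\ref{cor:profile} derives the rates stated in the abstract. Under the assumptions of~\cite{AGR}, Corollary~\ref{cor:uniform} replaces~\eqref{eq:old} by $O((\sigma_*^2/T)^{2/3})$, where $\sigma_*^2$ is the asymptotic variance near $\theta^*$. Theorem~\ref{th:lower} shows that the rates and the threshold $1/2$ are optimal. It also shows that not knowing the mixing time must cost a logarithm in a lower-order term.

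\subsection{Organization}

Section~\ref{sec:framework} defines the model. Section~\ref{sec:algo} presents the algorithms and the results, and Section~\ref{sec:app} returns to auto-scaling. All proofs are in the Appendix.

\section{Framework}\label{sec:framework}

\subsection{Markov Model}

We write $|\cdot|$ for the maximum norm on $\R^d$ and $B(z,r)$ for the closed cube with center $z$ and radius $r$. A \emph{fraction} of a cube always refers to Lebesgue measure.

Let $\mathcal X$ be a finite set with at least two elements. For each $\theta\in\R^d$, let $P_\theta$ be a transition matrix on $\mathcal X$, let $\pi_\theta$ be a stationary law of $P_\theta$, and let $F(\theta,\cdot)$ be a cost. All three are Borel in $\theta$; continuity is not required. We assume throughout that, for some $G>0$,
\begin{equation}\label{eq:G}
|F(\theta,x)-F(\theta,y)|\le G\qquad\text{for all }\theta,x,y.
\end{equation}
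This covers a bounded cost plus a penalty depending only on $\theta$, as in~\cite{AGR}.

\subsection{Stochastic Optimization Problem}

At time $t$, the controller chooses $\theta_t$ from its past observations and its own randomization. It observes $F(\theta_t,X_t)$, and $X_{t+1}$ is drawn from $P_{\theta_t}(X_t,\cdot)$. The initial state is arbitrary and there are no restarts. The goal is to estimate the minimizer $\theta^*$ of
\[
f(\theta):=\sum_{x}\pi_\theta(x)F(\theta,x).
\]

We measure mixing at $\theta$ by the \emph{transient time}
\[
\tau(\theta):=\sup_{n\ge1}\max_{x}\Big\|\sum_{t=0}^{n-1}\big(P_\theta^t(x,\cdot)-\pi_\theta\big)\Big\|_1\in[1,\infty].
\]
It is finite exactly when $P_\theta$ has a unique stationary law, even if the chain is periodic. Condition~\eqref{eq:uniform} implies $\tau\le C_1/(1-\rho)$. When $\tau(\theta)<\infty$, the \emph{asymptotic variance} is
\[
\sigma^2(\theta):=\lim_{n\to\infty}\frac1n\,\E\Big[\Big(\sum_{t=0}^{n-1}\big(F(\theta,X_t)-f(\theta)\big)\Big)^2\Big],
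\]
where the chain runs with the fixed parameter $\theta$. Otherwise we set $\sigma(\theta)=\infty$. We always have $\sigma^2\le G^2\tau$ (Lemma~\ref{lem:block}). Our algorithms do not know $\mathcal X$, $G$, $\tau$ or $\sigma$.

\section{A Non-Stationary Consensus Algorithm}\label{sec:algo}

\subsection{Description of the Algorithm}

Algorithm~\ref{algo:grid} locates $\theta^*$ roughly. It uses $O(\sqrt T\log^dT)$ transitions.

\begin{algorithm}[ht]
\caption{Nested grid search.}\label{algo:grid}
\KwIn{An integer $T\ge2$ and a constant $\chi\ge1$.}
$n:=\lceil\log_2T\rceil$\;
\For{$i=0,\dots,n$}{
Let $Z_0:=\Z^d\cap B(0,n)$ if $i=0$, and $Z_i:=2^{-i}\Z^d\cap B(z_{i-1},3\chi2^{-i})$ otherwise\;
Hold each point of $Z_i$ in turn for $\lceil\sqrt T\rceil$ steps\;
Let $z_i$ be a point of $Z_i$ with the smallest average observed cost\;
}
\Return $\tilde\theta_T:=z_n$
\end{algorithm}

Algorithm~\ref{algo:main} refines a rough estimate. It takes the regularity parameters $\beta,L,\kappa,R$ of Assumption~\ref{as:reg} below and a margin $\eta\in(0,1/2)$. We set
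\[
K:=\lceil460\log(8/\eta)\rceil,\qquad \Delta(r):=A\,\frac L\kappa\,r^{\beta-1}.
\]
The constant $A\ge1$, and the constant $A_0$ in the algorithm, depend only on $d,\beta,\eta$ and are fixed in the Appendix. Ties are broken by any Borel rule.

\begin{algorithm}[ht]
\caption{Consensus descent.}\label{algo:main}
\KwIn{A horizon $T\ge2$, a starting point $z$, and $\beta,L,\kappa,R,\eta$.}
$r:=R$ and $m:=m_0$, where $m_0$ is the least power of two with $m_0\ge A_0\log T$\;
\While{$1\le m\le\sqrt{T/K}$ and at least $T/m$ of the $T$ steps remain}{
$b:=\lfloor T/(Km^2)\rfloor$\;
\For{$i=1,\dots,m$}{
Draw $U_i$ uniformly in $B(z,r)$, with fresh randomness\;
Hold $U_i$ for $K$ consecutive blocks of $b$ steps, and record the average costs $Y_{i1},\dots,Y_{iK}$\;
}
\eIf{some polynomial $p$ of degree at most $\beta$ has $\max_k|Y_{ik}-p(U_i)|\le2L(2r)^\beta$ for at least $m/2$ indices $i$}{
(\emph{accept}) replace $z$ by a minimizer of $|\nabla p|$ over $B(z,\Delta(r))$, then set $r:=r/2$\;
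}{
(\emph{reject}) $m:=m/2$\;
}
}
\Return $\hat\theta:=z$
\end{algorithm}

One pass through the while loop is a \emph{round}, and it lasts at most $T/m$ steps. The \emph{combined algorithm} runs Algorithm~\ref{algo:grid} and then Algorithm~\ref{algo:main}, started at $\tilde\theta_T$ with horizon $\lfloor T/2\rfloor$. We denote its output by $\hat\theta_T$. For large $T$ it uses at most $T$ transitions.

\subsection{Convergence Results}

Unless stated otherwise, $C$ denotes a constant that depends only on $d,\beta,\eta$ and may change from line to line.

\begin{assumption}[Global shape]\label{as:shape}
We have $f(\theta)\to\infty$ as $|\theta|\to\infty$. For every integer $i\ge0$, all minimizers of $f$ over $2^{-i}\Z^d$ lie in $B(\theta^*,\chi2^{-i})$.
\end{assumption}

For $d=1$, this holds with $\chi=1$ for every continuous coercive function with a single local minimum, since such a function is strictly monotone on each side of $\theta^*$. In any dimension, it holds for some $\chi$ if $f-f(\theta^*)$ lies between two positive multiples of $|\theta-\theta^*|^2$.

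\begin{assumption}[Regularity at the optimum]\label{as:reg}
Let $\beta>2$ and $L,\kappa,R>0$. There is a polynomial $q$ of degree at most $\beta$ with $\nabla q(\theta^*)=0$ such that, on $B(\theta^*,2R)$,
\[
|f(\theta)-q(\theta)|\le L|\theta-\theta^*|^\beta,\qquad|\nabla q(\theta)|\ge\kappa|\theta-\theta^*|.
\]
\end{assumption}

If $f$ is $\beta$-H\"older near $\theta^*$ with a positive definite Hessian there, its Taylor polynomial satisfies this for small $R$.

Our first result needs no quantitative information on mixing.

\begin{theorem}\label{th:as}
Let Assumption~\ref{as:shape} hold and let every $P_\theta$ have a unique stationary law. The outputs of Algorithm~\ref{algo:grid} lie in a bounded set that does not depend on $T$. For every $r>0$ there are $C_r,c_r>0$, depending on the model, such that from any initial state
\[
\Pb(|\tilde\theta_T-\theta^*|>r)\le C_re^{-c_r\sqrt T}.
\]
In particular, if the algorithm is run for $T=2,3,\dots$ along one trajectory, then $\tilde\theta_T\to\theta^*$ almost surely.
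\end{theorem}

The rate is governed by the finest scale at which a majority of the parameters can be evaluated accurately. Set
\begin{equation}\label{eq:eT}
e_T(\theta):=\frac{\sigma(\theta)}{\sqrt T}+\frac{G\,\tau(\theta)\log^2T}{T}.
\end{equation}

\begin{definition}
A radius $\delta\in[R/T,R]$ is \emph{admissible} if, for every $r\in[\delta,R]$, the inequality $e_T(\theta)\le L\delta r^{\beta-1}$ holds on a fraction at least $1/2+\eta$ of $B(\theta^*,r)$.
\end{definition}

Nothing is required of the other parameters. Their chains may even have several recurrent classes.

\begin{theorem}\label{th:rate}
Let Assumption~\ref{as:reg} hold, and let the starting point satisfy $|z-\theta^*|\le\Delta(R)\le\eta R/d$. For every $T\ge2$ and every initial state, the output of Algorithm~\ref{algo:main} satisfies $|\hat\theta-\theta^*|\le3\Delta(R)$ and
\begin{equation}\label{eq:main}
\E|\hat\theta-\theta^*|^2\le C\,\frac{L^2}{\kappa^2}\,\delta^{2\beta-2}\qquad\text{for every admissible }\delta.
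\end{equation}
\end{theorem}

For example, suppose that $\sigma\le\bar\sigma$ and $\tau\le\bar\tau$ on a fraction $1/2+\eta$ of $B(\theta^*,r)$ for each $r\le R$. Then, without knowing $\bar\sigma$ or $\bar\tau$, the algorithm achieves
\begin{equation}\label{eq:example}
\E|\hat\theta-\theta^*|^2\le C\,\frac{L^{2/\beta}}{\kappa^2}\left(\frac{\bar\sigma}{\sqrt T}+\frac{G\bar\tau\log^2T}{T}\right)^{2-2/\beta}+C\Delta(R/T)^2.
\end{equation}
Combining the two theorems removes the condition on the starting point.

\begin{corollary}\label{cor:profile}
Let Assumptions~\ref{as:shape} and~\ref{as:reg} hold with $\Delta(R)\le\eta R/d$, and let every $P_\theta$ have a unique stationary law. Suppose there are $s\ge0$ and $\bar\sigma,\bar\tau>0$ such that, for all small $r$,
\[
\sigma^2(\theta)\le\bar\sigma^2r^{-s}\quad\text{and}\quad\tau(\theta)\le\bar\tau r^{-s}
\]
on a fraction at least $1/2+\eta$ of $B(\theta^*,r)$. Then, with $\alpha:=(2\beta-2)/(2\beta+s)$,
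\[
\limsup_{T\to\infty}T^{\alpha}\,\E|\hat\theta_T-\theta^*|^2\le C\,\frac{L^2}{\kappa^2}\Big(\frac{\bar\sigma}{L}\Big)^{2\alpha}.
\]
\end{corollary}

The algorithm does not use $s$, $\bar\sigma$ or $\bar\tau$. The hypothesis holds in particular if $\tau(\theta)=O(|\theta-\theta^*|^{-s})$ as $\theta\to\theta^*$: discard a small central part of each cube and use $\sigma^2\le G^2\tau$.

Under uniform mixing, $L$ and $R$ need not be known either. The case $\beta=3$ below covers the setting of~\cite[Theorem~2]{AGR}, with strong convexity in the form used in its proof.

\begin{corollary}\label{cor:uniform}
Let $d=1$ and let $\tau$ be bounded. Suppose that $f\in\mathcal C^1(\R)$, that $f'(\theta)(\theta-\theta^*)\ge\kappa_0(\theta-\theta^*)^2$ for all $\theta$ and some $\kappa_0>0$, and that $f$ is $\mathcal C^\beta$ near $\theta^*$ for an integer $\beta\ge3$. Run the combined algorithm with $\chi=1$, $\eta=1/4$, $\kappa=\kappa_0/2$, $R=1/\log T$ and any $L>0$. Then, with $\sigma_*:=\limsup_{\theta\to\theta^*}\sigma(\theta)$,
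\[
\limsup_{T\to\infty}T^{1-1/\beta}\,\E(\hat\theta_T-\theta^*)^2\le C\,\frac{L^{2/\beta}\sigma_*^{2-2/\beta}}{\kappa_0^2}.
\]
\end{corollary}

Any $L$ is allowed because the Taylor remainder of a fixed $\mathcal C^\beta$ function is $o(|\theta-\theta^*|^\beta)$. The horizon at which this bound takes effect depends on $L$ and on the model.

\subsection{Optimality}

Let $d=1$ and fix $\beta,L,\kappa,R,G,\eta$ with $\Delta(R)\le\eta R$. An \emph{instance} is a three-state model that satisfies~\eqref{eq:G} and Assumption~\ref{as:reg}, with $f\in\mathcal C^\infty$, $\kappa\le f''\le3\kappa$, $|\theta^*|\le\Delta(R)$, and $\tau$ finite everywhere. Theorem~\ref{th:rate} applies to every instance with $z=0$.

\begin{theorem}\label{th:lower}
There are $c>0$, depending only on $\beta$, and $\delta_0\in(0,R]$ such that the following hold for every algorithm that uses $T$ transitions, even if it knows $F$ and observes the states.
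\begin{enumerate}
\item[(a)] Let $0<\delta\le\delta_0$ and $w\ge1$ satisfy $L\delta^\beta\le G\sqrt{w/T}$. On some instance the mean squared error is at least $c(L/\kappa)^2\delta^{2\beta-2}$, although $\tau\le2w$ and $\sigma^2\le G^2w$ everywhere, and $\tau\le2$ outside $B(\theta^*,2\delta)$.
\item[(b)] On some instance the mean squared error is at least $c(L/\kappa)^2\delta_0^{2\beta-2}$, although $\tau\le2$ and $\sigma=0$ on at least half of $B(\theta^*,r)$ for every $r>0$.
\item[(c)] For every $C'>0$ there is $c'>0$ such that the following holds for all large $T$. Replace $\log^2T$ in~\eqref{eq:eT} by a number $\lambda\ge1$. If the algorithm then satisfies~\eqref{eq:main} with constant $C'$ on all instances, we must have $\lambda\ge c'\log T$.
\end{enumerate}
\end{theorem}

Part~(a), with $\bar\sigma^2=G^2w$ and $L\delta^\beta=\bar\sigma/\sqrt T$, shows that the leading term of~\eqref{eq:example} is minimax optimal in $T$, $\bar\sigma$, $L$ and $\kappa$. With $w=(2\delta)^{-s}$ and $\delta$ of order $T^{-1/(2\beta+s)}$, its instances satisfy $\tau(\theta)\le2\max(1,|\theta-\theta^*|^{-s})$. Hence the exponent $\alpha$ of Corollary~\ref{cor:profile} is minimax optimal for every $s$. Part~(b) shows that with a fraction $1/2$ in place of $1/2+\eta$, the worst-case error does not even tend to zero.

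\begin{remark}
The best factor in the second term of~\eqref{eq:eT} lies between $\log T$ and $\log^2T$, and we do not determine it. This term affects neither corollary. Our constants are large, and we have not optimized their dependence on $d$ or the computational cost of the consensus test.
\end{remark}

\section{Application to Auto-scaling}\label{sec:app}

In~\cite[Section~IV]{AGR}, a job that finds no idle server triggers the start of a binomial number of extra servers. The mean of this number equals $\theta$ on an open interval $I$. Outside $I$, the parameter is truncated and a penalty is added. We consider the uniformized chain. It is finite, and~\eqref{eq:uniform} and~\eqref{eq:G} hold as explained there. As in~\cite{AGR}, where this is checked numerically, we assume that $\theta^*\in I$ and that the cost is strongly convex.

On $I$, the entries of $P_\theta$ are polynomials in $\theta$. By Cramer's rule, $\pi_\theta$ and $f$ are rational functions without poles there, so $f$ is $\mathcal C^\infty$ near $\theta^*$. Corollary~\ref{cor:uniform} therefore applies with every integer $\beta\ge3$. For any $\eps>0$, the optimal reserve can be learned from a single run with mean squared error $O(T^{-1+\eps})$, compared with~\eqref{eq:old}. The platform is never reset, and no bound on its mixing time is supplied. The asymptotic constant involves neither the number of states nor the mixing of the chain at reserves far from $\theta^*$.

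\appendices
\section{Proofs of the Main Results}

\subsection{Time Averages at a Fixed Parameter}

\begin{lemma}\label{lem:block}
Fix $\theta$ with $\tau=\tau(\theta)<\infty$, and put $\sigma=\sigma(\theta)$ and $H=G\tau$. Run $P_\theta$ from any state $x$, and let $S_n=\sum_{t<n}(F(\theta,X_t)-f(\theta))$. Then $\sigma^2\le G^2\tau$, and for all $n\ge1$ and $u>0$:
\begin{enumerate}
\item[(i)] $\Pb(|S_n|\ge H+u)\le2\exp(-u^2/(2nH^2))$;
\item[(ii)] $(\E S_n^2)^{1/2}\le\sigma\sqrt n+3H$;
\item[(iii)] $\Pb(S_n\ge-3H)\ge1/460$ and $\Pb(S_n\le3H)\ge1/460$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=P_\theta$, $\pi=\pi_\theta$ and $\bar F=F(\theta,\cdot)-f(\theta)$, so that $|\bar F|\le G$. Since $\pi$ is the only stationary law, there is $h$ with $h-Ph=\bar F$ and $\pi h=0$. The function $h-P^nh=\sum_{t<n}P^t\bar F$ is bounded in absolute value by $H/2$, by~\eqref{eq:G} and the definition of $\tau$. Averaging over $n$ gives $|h|\le H/2$.

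Let $D_t=h(X_t)-Ph(X_{t-1})$ and $M_n=\sum_{t=1}^nD_t$. Then $M$ is a martingale with $|D_t|\le H$, and
\[
|S_n-M_n|=|h(X_0)-h(X_n)|\le H.
\]
The Azuma--Hoeffding inequality gives~(i).

The conditional variance of $D_{t+1}$ is $v(X_t)$, where
\[
v=P(h^2)-(Ph)^2=P(h^2)-h^2+\psi,\qquad\psi:=\bar F\,(h+Ph),\qquad|\psi|\le GH.
\]
Hence $\E_xM_n^2=P^n(h^2)(x)-h^2(x)+\sum_{t<n}P^t\psi(x)$. By the definition of $\tau$, for every $x$,
\begin{equation}\label{eq:var}
|\E_xM_n^2-n\,\pi\psi|\le H^2/4+\tau GH=5H^2/4.
\end{equation}
Thus $\sigma^2=\pi\psi\le G^2\tau$, and~(ii) follows.

For~(iii), put $a^2=\E_xM_n^2$ and $V=\max_y\E_yM_n^2$. By~\eqref{eq:var}, $V\le a^2+5H^2/2$. If $a<H$, Chebyshev's inequality gives $\Pb(|M_n|\le2H)\ge3/4$, which is enough. So let $a\ge H$. For real $y,e$ we have $(y+e)^4\le y^4+4y^3e+8y^2e^2+3e^4$. Therefore
\[
\E M_n^4\le8\,\E\sum_{t<n}M_t^2v(X_t)+3H^2a^2.
\]
Let $W_t=\max_{i\le t}M_i^2$, so that $W_0=0$. Summation by parts, the Markov property at time $i$, and Doob's inequality give
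\[
\E\sum_{t<n}W_tv(X_t)=\E\sum_{i=1}^{n-1}(W_i-W_{i-1})\sum_{t=i}^{n-1}v(X_t)\le V\,\E W_n\le4Va^2.
\]
It follows that $\E M_n^4\le(32a^2+83H^2)a^2\le115a^4$. By H\"older's inequality, $\E|M_n|\ge a^3/(\E M_n^4)^{1/2}\ge a/\sqrt{115}$. Since $M_n$ is centered,
\[
\tfrac12\E|M_n|=\E\max(M_n,0)\le a\,\Pb(M_n>0)^{1/2}.
\]
So $\Pb(M_n>0)\ge1/460$, and the same holds for $-M_n$. This proves~(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:as}}

By~\eqref{eq:G}, every average observed at $\theta$ is within $G$ of $f(\theta)$. Since $0\in Z_0$, the point $z_0$ belongs to the bounded set $\{f\le f(0)+2G\}$. Let $S$ be the closed $3\chi$-neighborhood of this set. It contains $Z_i$ for every $i\ge1$. Summing the later moves also gives
\begin{equation}\label{eq:moves}
|\tilde\theta_T-z_i|\le3\chi2^{-i}.
\end{equation}

Fix $i_0$ with $4\chi2^{-i_0}\le r$. Choose $u>0$ smaller than half of every nonzero difference between values of $f$ on the finite set $S\cap2^{-i_0}\Z^d$. Stages $0,\dots,i_0$ compute a bounded number of averages at points of this set, and each of these points has a finite transient time. By Lemma~\ref{lem:block}(i), all these averages are within $u$ of the corresponding values of $f$, except with probability $C_re^{-c_r\sqrt T}$.

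Suppose they are, and let $T$ be so large that $n\ge i_0$ and $S\subset B(0,n)$. Then $Z_0$ contains a minimizer of $f$ over $\Z^d$, so $z_0$ is such a minimizer. Let $1\le i\le i_0$ and suppose that $z_{i-1}$ minimizes $f$ over its lattice. By Assumption~\ref{as:shape}, every minimizer over $2^{-i}\Z^d$ is within $3\chi2^{-i}$ of $z_{i-1}$. These minimizers lie in $Z_i$, so $z_i$ is one of them. By induction $|z_{i_0}-\theta^*|\le\chi2^{-i_0}$, and~\eqref{eq:moves} gives $|\tilde\theta_T-\theta^*|\le r$.

Smaller values of $T$ are absorbed in $C_r$. The last claim follows from the Borel--Cantelli lemma.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:rate}}

We first prove a Remez-type inequality, then analyze one round, and finally sum over the rounds.

\begin{lemma}\label{lem:poly}
There are an integer $N$ and a constant $\Lambda\ge1$, depending only on $d,\beta,\eta$, with the following property. Divide $B(z,r)$ into $N^d$ equal cubic cells. If a polynomial $u$ of degree at most $\beta$ satisfies $|u|\le a$ at some point of each of at least $\eta N^d/16$ cells, then $|\nabla u|\le\Lambda a/r$ on $B(z,r)$.
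\end{lemma}

\begin{proof}
We may rescale so that the cube is $[-1,1]^d$ and the maximum of $|u|$ on it is $1$. These polynomials form a compact set, and they satisfy $\sum_i|\partial_iu|\le Q$ on the cube for some constant $Q$.

There is $\gamma>0$ such that $\{|u|\le\gamma\}$ fills a fraction less than $\eta/16$ of the cube for every such $u$. Otherwise, a convergent sequence of counterexamples with $\gamma\to0$ would yield a nonzero polynomial whose zero set has positive measure.

Take $N\ge4Q/\gamma$, so that $u$ varies by at most $\gamma/2$ on each cell. The hypothesis then forces $a>\gamma/2$. Hence $|\nabla u|\le Q\le2Qa/\gamma$.
\end{proof}

We fix $A:=4^{\beta+1}\Lambda$.

\begin{lemma}\label{lem:round}
There is $c_0>0$, depending only on $d,\beta,\eta$, such that the following holds under the assumptions of Theorem~\ref{th:rate}. Condition on the past of a round with parameters $z,r,m,b$, and suppose that $|z-\theta^*|\le\Delta(r)$. Put $\eps=L(2r)^\beta$, and let $\Gamma$ fill a fraction at least $1/2+\eta$ of $B(\theta^*,r)$.
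\begin{enumerate}
\item[(i)] If $3G\tau/b\le\eps$ on $\Gamma$, the probability that the round accepts and moves to a point outside $B(\theta^*,\Delta(r/2))$ is at most $Ce^{-c_0m}$.
\item[(ii)] If $\sigma/\sqrt b+3G\tau/b\le\eps\sqrt{\eta/(4K)}$ on $\Gamma$, the probability that the round rejects is at most $e^{-c_0m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Delta(r)/r$ is increasing, $|z-\theta^*|\le\Delta(r)\le\eta r/d$. So $B(z,r)\subset B(\theta^*,2r)$, and $|f-q|\le\eps$ on $B(z,r)$. Also, $B(z,r)$ misses a fraction at most $\eta/2$ of $B(\theta^*,r)$. Given the earlier probes, $U_i$ therefore falls in $\Gamma$ with probability at least $1/2+\eta/2$.

(i) Say that probe $i$ \emph{brackets} if
\[
\min_kY_{ik}\le f(U_i)+\eps\qquad\text{and}\qquad\max_kY_{ik}\ge f(U_i)-\eps.
\]
Lemma~\ref{lem:block}(iii) holds from every state, so it applies to each block given the previous ones. If $U_i\in\Gamma$, the probe thus fails to bracket with probability at most $2(1-1/460)^K\le\eta/4$. Each probe therefore brackets with conditional probability at least $1/2+\eta/4$. By the Azuma--Hoeffding inequality, at least $(1/2+\eta/8)m$ probes bracket, except with probability $e^{-\eta^2m/32}$. By Hoeffding's inequality, each cell of Lemma~\ref{lem:poly} contains at most $2m/N^d$ of the points $U_i$, except with probability $N^de^{-2m/N^{2d}}$.

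Suppose both properties hold, and let $p$ be any polynomial that passes the test. At least $\eta m/8$ probes both bracket and agree with $p$. At these points $|p-f|\le3\eps$, so $|p-q|\le4\eps$. They occupy at least $\eta N^d/16$ cells. Lemma~\ref{lem:poly} gives $|\nabla p-\nabla q|\le4\Lambda\eps/r$ on $B(z,r)$. The new center $z'$ minimizes $|\nabla p|$ over $B(z,\Delta(r))$, which contains $\theta^*$ and lies in $B(z,r)$. Hence
\[
\kappa|z'-\theta^*|\le|\nabla q(z')|\le|\nabla p(\theta^*)|+\frac{4\Lambda\eps}r\le\frac{8\Lambda\eps}r=\kappa\,\Delta(r/2).
\]

(ii) If $U_i\in\Gamma$, Lemma~\ref{lem:block}(ii) and Chebyshev's inequality give $|Y_{ik}-f(U_i)|\le\eps$ for all $k$, except with probability $\eta/4$. So each probe satisfies $\max_k|Y_{ik}-q(U_i)|\le2\eps$ with conditional probability at least $1/2+\eta/4$. By the Azuma--Hoeffding inequality, $q$ passes the test except with probability $e^{-\eta^2m/8}$.
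\end{proof}

We fix $A_0:=\max(6,2\beta/c_0)$. Let $r_j=2^{-j}R$, and say that the algorithm is at \emph{level} $j$ when $r=r_j$. Let $\delta$ be admissible.

\emph{Step 1: later levels do little harm.} The center moves at most once at level $i$, and by at most $\Delta(r_i)$. If level $j$ is entered with $|z-\theta^*|\le\Delta(r_j)$, then, whatever happens afterwards,
\begin{equation}\label{eq:safe}
|\hat\theta-\theta^*|\le\Delta(r_j)+\sum_{i\ge j}\Delta(r_i)\le3\Delta(r_j).
\end{equation}
The case $j=0$ is the first claim of the theorem.

\emph{Step 2: when Lemma~\ref{lem:round} applies.} In every round, $b\ge T/(2Km^2)$ and $m\le m_0\le2A_0\log T$. For $r\in[\delta,R]$, let $\Gamma$ be the part of $B(\theta^*,r)$ where $e_T\le L\delta r^{\beta-1}$. On $\Gamma$,
\[
\frac{3G\tau}b\le24KA_0^2\,L\delta r^{\beta-1},\qquad\frac\sigma{\sqrt b}\le\sqrt{2K}\,m\,L\delta r^{\beta-1}.
\]
Since $\eps\ge Lr^\beta$, there is $D\ge1$, depending only on $d,\beta,\eta$, such that the hypothesis of Lemma~\ref{lem:round}(i) holds if $r\ge D\delta$, and that of Lemma~\ref{lem:round}(ii) holds if $r\ge Dm\delta$.

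If $R<16D\delta$, then~\eqref{eq:main} follows from~\eqref{eq:safe} with $j=0$. The same is true if $m_0>\sqrt{T/K}$, because then $T\le C$ and $R\le T\delta\le C\delta$. We exclude these two cases. Let $J\ge0$ be the largest integer with $r_J\ge16D\delta$, and set
\[
\mu_j:=\min(m_0,2^{J-j+4}),\qquad0\le j\le J.
\]
The $\mu_j$ are nonincreasing powers of two, and $r_j\ge D\mu_j\delta$. From $\delta\ge R/T$ we get $2^J\le T/16$, so $J+1\le\log_2T\le m_0/4$.

\emph{Step 3: faulty rounds.} Call a round \emph{regular} if it is at a level $j\le J$ and starts with $m\ge\mu_j$ and $|z-\theta^*|\le\Delta(r_j)$. A regular round is \emph{faulty} if it accepts and moves outside $B(\theta^*,\Delta(r_{j+1}))$, or if it rejects with $m=\mu_j$. Each pair $(j,m)$ occurs at most once. By Lemma~\ref{lem:round}, Step~2 and a sum over $m\ge\mu_j$,
\begin{equation}\label{eq:fault}
\Pb(\text{some round at level $j$ is faulty})\le Ce^{-c_0\mu_j}.
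\end{equation}

\emph{Step 4: the time budget.} The first round is regular. After a regular round that is not faulty, either level $J+1$ is entered, or the new values of $j,m,z$ are again regular. The sum of $T/m$ over all $j\le J$ and all powers of two $m\ge\mu_j$ is at most
\[
2T\sum_{j\le J}\frac1{\mu_j}\le2T\Big(\frac{J+1}{m_0}+\frac18\Big)\le\frac{3T}4.
\]
So the loop cannot stop before a faulty round occurs or level $J+1$ is entered.

\emph{Step 5: conclusion.} If no round is faulty, \eqref{eq:safe} holds with $j=J+1$. If the first faulty round is at level $j$, it holds with that $j$. By~\eqref{eq:fault},
\begin{align*}
\E|\hat\theta-\theta^*|^2&\le9\Delta(r_{J+1})^2+C\sum_{j\le J}\Delta(r_j)^2e^{-c_0\mu_j}\\
&\le C\Delta(r_J)^2\Big(1+\sum_{i\ge0}4^{(\beta-1)i}e^{-c_02^i}+T^{2\beta-2}e^{-c_0m_0}\Big).
\end{align*}
The series converges, and $e^{-c_0m_0}\le T^{-2\beta}$. Since $r_J<32D\delta$, this proves~\eqref{eq:main}.\hfill$\square$

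\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
The output is within $2\Delta(R)$ of $\tilde\theta_T$, so it is bounded uniformly in $T$. By Theorem~\ref{th:as}, the event $|\tilde\theta_T-\theta^*|>\Delta(R)$ contributes $o(1/T)$ to the mean squared error. On its complement we apply Theorem~\ref{th:rate}, conditionally on the first phase, with horizon $T'=\lfloor T/2\rfloor$. It remains to check that
\[
\delta:=\Big(\frac{4\bar\sigma^2}{L^2T'}\Big)^{1/(2\beta+s)}
\]
is admissible for large $T$. Clearly $\delta\in[R/T',R]$ eventually. Let the hypothesis hold for $r\le r_0$, where $r_0\le R$. For $\delta\le r\le r_0$, on the required fraction of $B(\theta^*,r)$,
\[
e_{T'}\le\frac{\bar\sigma\delta^{-s/2}}{\sqrt{T'}}+\frac{G\bar\tau\delta^{-s}\log^2T}{T'}=\frac{L\delta^\beta}2+O(\delta^{2\beta}\log^2T)\le L\delta^\beta\le L\delta r^{\beta-1}.
\]
For $r_0\le r\le R$, we use that $\tau$ is finite. There is $M$ such that $\{\tau>M\}\cap B(\theta^*,R)$ has measure at most $(1/2-\eta)(2r_0)^d$. On the rest of $B(\theta^*,r)$ we have $e_{T'}=O(T^{-1/2})$ uniformly. This is eventually smaller than $L\delta r_0^{\beta-1}$.
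\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Assumption~\ref{as:shape} holds with $\chi=1$. Let $q$ be the Taylor polynomial of degree $\beta$ at $\theta^*$. Since $f''(\theta^*)\ge\kappa_0$ and $R\to0$, Assumption~\ref{as:reg} and the inequality $\Delta(R)\le\eta R$ hold for large $T$.

Let $i_0$ be the least integer with $4\cdot2^{-i_0}\le\Delta(R)$. Then $2^{-i_0}$ is of order $(\log T)^{1-\beta}$, and $i_0\le n$ eventually. Algorithm~\ref{algo:grid} computes $O(\log T)$ averages, and $\tau$ is bounded. By Lemma~\ref{lem:block}(i), all their errors are at most $\kappa_04^{-i_0}/5$, except with probability $o(1/T)$.

On this event, we claim that $|z_i-\theta^*|\le2^{-i}$ for $i\le i_0$. The interval searched at stage $i$ contains $\theta^*$: for $i=0$ because $T$ is large, and for $i\ge1$ by induction. If $z_i$ were farther than $2^{-i}$ from $\theta^*$, its lattice neighbor towards $\theta^*$ would belong to $Z_i$. The value of $f$ there would be smaller by at least $\kappa_04^{-i}/2$, contradicting the choice of $z_i$. This proves the claim, and~\eqref{eq:moves} gives $|\tilde\theta_T-\theta^*|\le\Delta(R)$.

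We conclude as in the previous proof, with $s=0$ and any $\bar\sigma>\sigma_*$. Only radii $r\le r_0$ occur for large $T$, and the constant in Theorem~\ref{th:rate} does not depend on $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\emph{The cost functions.} Fix $\phi\in\mathcal C^\infty$ supported in $[-1,1]$, with $\phi(y)=y$ for $|y|\le1/2$ and $|\phi(y)|\le|y|$ for all $y$. Put $a=4^{-\beta}$ and
\[
g_\delta(\theta)=aL\delta^\beta\phi(\theta/\delta),\qquad f_0(\theta)=\kappa\theta^2,\qquad f_\pm=f_0\mp g_\delta,\qquad\theta_\delta=\frac{aL\delta^{\beta-1}}{2\kappa}.
\]
Since $\beta>2$, we can choose $\delta_0\le R$ so that $\theta_\delta\le\delta/4$, $|g_\delta''|\le\kappa$ and $|g_\delta|\le G/4$ for all $\delta\le\delta_0$. Then $\kappa\le f_\pm''\le3\kappa$, the minimizer of $f_\pm$ is $\pm\theta_\delta$, and $\theta_\delta\le\Delta(R)$.

Assumption~\ref{as:reg} is clear for $f_0$. For $f_\pm$, take $q(\theta)=\kappa\theta^2\mp aL\delta^{\beta-1}\theta$ and put $y=|\theta\mp\theta_\delta|$. Then $|q'|=2\kappa y$, and $f_\pm=q$ for $|\theta|\le\delta/2$. For other $\theta$ we have $|\theta|\le2y$ and $\delta\le4y$, so
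\[
|f_\pm-q|\le2aL\delta^{\beta-1}|\theta|\le Ly^\beta.
\]

\emph{The chains.} Let $\mathcal X=\{-1,0,1\}$ and $X_0=0$. At each step, the state is redrawn from $\pi_\theta$ with probability $1/w(\theta)$ and is unchanged otherwise. The deviation from stationarity is multiplied by $1-1/w(\theta)$ at each step, so
\begin{equation}\label{eq:lazy}
\tau(\theta)\le2w(\theta),\qquad\sigma^2(\theta)=(2w(\theta)-1)\operatorname{Var}_{\pi_\theta}F(\theta,\cdot).
\end{equation}
The cost is $F(\theta,x)=\Phi(\theta)+Gx/2$, where $\Phi$ is the same for the instances being compared. For $|u|\le G/2$, let $\nu(u)$ be the law with mass $2|u|/G$ at the sign of $u$ and the remaining mass at $0$. Under $\nu(u)$, the variable $Gx/2$ has mean $u$ and variance at most $G|u|/2$.

\emph{The two-point bound.} Suppose that two instances have minimizers at least $\theta_\delta$ apart, and that the laws of the whole run are within total variation $1/2$. The two probabilities of an error of at least $\theta_\delta/2$ then sum to at least $1/2$. So one of the mean squared errors is at least
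\begin{equation}\label{eq:two}
\theta_\delta^2/16=c\,(L/\kappa)^2\delta^{2\beta-2},\qquad c:=a^2/64.
\end{equation}

\emph{Part (a).} Take $\Phi=f_0$, with $w(\theta)=w$ on $[-\delta,\delta]$ and $w(\theta)=1$ elsewhere. Compare $\pi_\theta(\pm1)=1/2$ with $\pi_\theta(\pm1)=1/2\mp g_\delta(\theta)/G$. The stationary costs are $f_0$ and $f_+$, and~\eqref{eq:lazy} gives the stated bounds on $\tau$ and $\sigma$.

The Kullback--Leibler divergence of the second stationary law from the first is at most their $\chi^2$-divergence, which is $4g_\delta(\theta)^2/G^2$. By convexity, one transition contributes at most $4a^2L^2\delta^{2\beta}/(G^2w)$. By the chain rule, the divergence between the runs is at most $4a^2<1/2$. Pinsker's inequality bounds the total variation by $1/2$, and~\eqref{eq:two} applies.

\emph{Part (b).} Take $\delta=\delta_0$, with $\Phi=f_+$ on $[0,\infty)$ and $\Phi=f_-$ on $(-\infty,0]$. In instance $\pm$, let $\pi_\theta=\nu(f_\pm(\theta)-\Phi(\theta))$, with $w(\theta)=1$ if $\pm\theta\ge0$ and $w(\theta)=4T$ otherwise. Its stationary cost is $f_\pm$. On the half-line $\pm\theta\ge0$ we have $\tau\le2$ and $\sigma=0$. This half-line covers at least half of every interval centered at the minimizer $\pm\theta_\delta$.

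In both instances, each step leaves state $0$ with probability at most $1/(4T)$. Each run is therefore within total variation $1/4$ of the run in which the state is frozen at $0$, and~\eqref{eq:two} applies.

\emph{Part (c).} We may assume that $\lambda\le\log T$. Choose $\gamma\in(0,1/3)$ with $C'(3\gamma)^{2-2/\beta}<c$. Let $\mathcal D$ be the set of integer powers of two in $[T^{-1/(2\beta)},\delta_0]$. For large $T$, it has at least $(\log T)/(2\beta)$ elements.

Take $\Phi=f_0$. The null instance has $\pi_\theta=\nu(0)$ and $w(\theta)=1$, so its state never leaves $0$. For $\delta\in\mathcal D$, the alternative has
\[
\pi_\theta=\nu(-g_\delta(\theta)),\qquad w(\theta)=w_\delta:=\frac{\gamma^2L\delta^\beta T}{G\lambda},
\]
and $w_\delta\ge1$ for large $T$. By~\eqref{eq:lazy}, both instances satisfy $\tau\le2w_\delta$ and $\sigma^2\le w_\delta GL\delta^\beta$. Hence, for all $\theta$,
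\[
\frac{\sigma(\theta)}{\sqrt T}+\frac{G\tau(\theta)\lambda}T\le(\gamma+2\gamma^2)L\delta^\beta\le3\gamma L\delta^\beta.
\]
For large $T$, the radius $(3\gamma)^{1/\beta}\delta$ is thus admissible for both, in the modified sense. By the choice of $\gamma$, the assumed guarantee makes both mean squared errors smaller than~\eqref{eq:two}. The total variation between the two runs must then exceed $1/2$.

The two runs can be coupled to agree until the alternative first leaves state $0$. Writing $\E_0$ for expectation under the null instance, we obtain
\[
\frac12<\E_0\sum_{t<T}\frac{2|g_\delta(\theta_t)|}{Gw_\delta}\le\frac{2\lambda}{\gamma^2T}\,\E_0\sum_{t<T}\frac{|\theta_t|}\delta\,\mathbf 1\{|\theta_t|\le\delta\}.
\]
The null instance does not depend on $\delta$, and $\sum_{\delta\in\mathcal D}(|\theta|/\delta)\mathbf 1\{|\theta|\le\delta\}\le2$ for every $\theta$. Summing over $\mathcal D$ gives $|\mathcal D|/2\le4\lambda/\gamma^2$. Therefore $\lambda\ge\gamma^2(\log T)/(16\beta)$.\hfill$\square$

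\end{document}
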